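\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}

\title{Diffusion models learn the cumulants of generic data\\ one order at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that a diffusion model acquires the statistics of its data in order of their degree. Existing analyses of this distributional simplicity bias treat the Gaussian stage, or data with a few hidden directions. We prove it at all orders, for generic bounded data, and for the generated samples, when the model is trained at small signal-to-noise ratio $\beta$. For every smooth architecture, SGD follows a sequence of constrained gradient flows that we call the \emph{cumulant ladder}. The $k$-th flow runs on the time scale $\beta^{1-k}$, preserves the lower cumulants, and is blind to the higher ones. For wide two-layer autoencoders with all weights trained, every one of these flows reaches its global minimum. As a result, for almost every training set, a softmax autoencoder generates a sequence of distributions of which the $k$-th shares exactly its first $k$ moments with the data. When only the gains of the neurons are trained, we prove a dimension-free bound at every noise level that identifies these distributions as maximum-entropy clones. For the mixed cumulant model in dimension $d$, the samples are Gaussian at times between $d$ and $d^3$, and follow a quartic Gibbs law between $d^3$ and $d^5$.
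\end{abstract}

\section{Introduction}

Neural networks tend to use simple statistics of their inputs before complex ones. The usual test of this \emph{distributional simplicity bias} compares a data set with its \emph{clones}, which are distributions that share its first few moments \cite{refinetti,belrose}. Bardone, Merger and Goldt \cite{bmg} applied the test to diffusion models. Their U-net first behaves as if it knew only the mean of the images, then only their mean and covariance, and it exploits higher cumulants last. They explained this for a single neuron and data with two planted directions: projected SGD finds a covariance spike in about $d$ steps and a fourth-cumulant spike in about $d^3$. They also showed that the neuron can collapse without the projection, and asked why wide networks do better.

The experiment points to a much more general law. Whatever the data, a sufficiently large diffusion model should pass through clones of order $1,2,3,\dots$ in turn. Current theory covers parts of this picture. The Gaussian stage is understood for linear denoisers \cite{pehlevan} and for lazy networks, including the samples that they generate \cite{lazy}. For hidden-direction data, Wang \cite{rwang} compares the cost of passing that stage across several classes of learners. Global convergence of gradient-based score matching with a mixture network is known for special targets, such as one Gaussian \cite{zhang} or two \cite{shah}; see also \cite{tyurin} for a modified loss and \cite{zhou} for gradient EM. Maximum-entropy clones can be targeted by a sampler designed for the purpose \cite{mgd}. Here we show that ordinary denoising produces clones of every order.

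Our \textbf{main results} are the following.
\begin{enumerate}
\item For every smooth architecture and every bounded data distribution, we identify the high-noise limit of SGD as a ladder of flows, one for each cumulant, and derive the outcome of the clone test (Section~\ref{sec:ladder}).
\item We prove that wide autoencoders climb the whole ladder from a random initialisation, for generic data. Their features move, and no sign condition on the activation is needed (Section~\ref{sec:wide}).
\item We deduce our main theorem: for almost every training set, the \emph{generated distribution} passes through clones of all orders, on sharply separated time scales (Section~\ref{sec:samples}).
\item With frozen features, we prove a quantitative version in every dimension and at every noise level, in which the clones have maximum entropy (Section~\ref{sec:highd}).
\end{enumerate}

The closest precursor is the low signal-to-noise expansion of the likelihood of Gaussian mixtures by Katsevich and Bandeira \cite{kb} and Fan et al.\ \cite{fan}. From it, \cite{kb} predicts that local search matches moments one by one, provided that it does not get stuck. We prove the corresponding dynamical statement for general denoisers, and we remove the proviso for wide ones. Our global argument combines the mass-growth mechanism of Chizat and Bach \cite{cb} with a finite-dimensional \L ojasiewicz inequality transferred to measures. Such a transfer is used in \cite{wfr} for mixture likelihoods. We need it under constraints, and must also show that each limit is non-degenerate, so that the next stage can start.

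\section{A distributional simplicity bias at all orders}

Write $M_k(P)=\int x^{\otimes k}dP$ for the moments of a law $P$, and $\kappa_k(P)$ for its cumulants. A \emph{clone of order $k$} of $P$ is a law with the same $M_1,\dots,M_k$. A full form of the simplicity bias makes three claims. For each $k$ there is a long stretch of training, the $k$-th plateau, on which
\begin{enumerate}
\item the model has learnt the first $k$ cumulants;
\item the model depends on no other property of the data;
\item the samples of the model form a clone of order $k$.
\end{enumerate}
The second claim is stronger than a failure to match the next cumulant. It says that two data sets with the same first $k$ moments lead to the same network. The third claim does not follow from the usual sampling guarantees, which need an accurate score down to low noise. We will establish all three.

\section{Setup}

\subsection{Denoising diffusion}

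The forward process gives $x_t=e^{-t}x_0+\sqrt{\Delta_t}\,z$, with $x_0\sim P$, $z\sim\gamma:=\cN(0,I_d)$ and $\Delta_t=1-e^{-2t}$. We index it by the signal-to-noise ratio $\beta=e^{-2t}/\Delta_t$, and give the network the field
\[
h=e^{-t}x_t/\Delta_t=\beta x_0+\sqrt\beta\,z .
\]
This scaling of the input is a hypothesis of our results. It is the one in which the Bayes denoiser has weights of order one:
\begin{equation}\label{eq:bayes}
D^*(h,\beta)=\E[x_0\mid h]=\nabla_h\log\int e^{h\cdot x-\beta|x|^2/2}\,dP(x).
\end{equation}
The same field appears inside the $\tanh$ of the matched denoiser of \cite{bmg}. A network $D(\theta,h,\beta)$ has loss and excess loss
\[
\cL_\beta(\theta)=\tfrac12\E|D-x_0|^2,\qquad \cE(\theta)=\tfrac12\E|D-D^*|^2,
\]
which differ by a constant. Norms of tensors are Frobenius norms, and $a\ll b$ means $a/b\to0$.

\subsection{Data}

The law $P$ is supported in the unit ball $B\subset\R^d$, and we write $\kappa_k=\kappa_k(P)$. We assume no latent structure. In particular, $P$ can be the empirical law of a training set.

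\subsection{Denoisers and learning algorithm}

\begin{assumption}\label{as:smooth}
The map $D:\Theta\times\R^d\times[0,1]\to\R^d$ is smooth, where $\Theta$ is an open subset of a Euclidean space. For $\theta$ in a compact set, $D$ and each of its partial derivatives are bounded by a function of the form $Ce^{C|h|}$.
\end{assumption}

This allows any depth, as well as convolutions, attention and smooth normalisation layers. We call $D$ \emph{conservative} if it is a gradient in $h$.

Our global results concern two conservative, weight-normalised autoencoders with tied weights. Neuron $j\le m$ has a parameter vector $\theta_j\neq0$, a direction $\omega_j=\theta_j/|\theta_j|$ and a weight $\pi_j=|\theta_j|^2/|\theta|^2$. The networks are
\begin{align}
D&=A\sum_{j}\pi_j\,c_j w_j\,\sigma(w_j\cdot h+b_j), &\omega_j&=(c_j,w_j,b_j)\in\mathbb S^{d+1},\label{eq:ae}\\
D&=\sum_j w_j\,\mathrm{softmax}_j\big(w_j\cdot h-\tfrac\beta2|w_j|^2+\log\pi_j\big), &\omega_j&=(c_j,w_j)\in\mathbb S^{d}.\label{eq:soft}
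\end{align}
Here $w_j\in\R^d$, and $A$ is a fixed gain. The activation $\sigma$ is any real analytic non-polynomial function whose derivatives grow at most exponentially, for example $\tanh$. In \eqref{eq:soft}, the coordinate $c_j$ only serves to let $w_j$ range over $B$.

By \eqref{eq:bayes}, the softmax network is the Bayes denoiser of
\[
\mu_\theta=\textstyle\sum_j\pi_j\delta_{w_j}
\]
at every noise level. Its reverse process, started from pure noise, therefore \emph{generates exactly} $\mu_\theta$.

We train by unprojected SGD with batch size one and a fresh draw of $(x_0,z)$ at each step:
\begin{equation}\label{eq:sgd}
\theta(\tau+\eta)=\theta(\tau)-\eta\,\nabla_\theta\tfrac12|D(\theta(\tau),h,\beta)-x_0|^2,\qquad\theta(0)=\theta^{(0)}.
\end{equation}
Training time $\tau$ is the number of steps multiplied by $\eta$. For \eqref{eq:ae} and \eqref{eq:soft}, we draw $\theta^{(0)}$ uniformly from the unit sphere.

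\section{Analysis of the learning dynamics}

\subsection{The cumulant ladder governs SGD for every smooth architecture}\label{sec:ladder}

At $\beta=0$, the Bayes denoiser \eqref{eq:bayes} is the gradient of the cumulant generating function. We therefore define the cumulants of a network by
\[
T_k(\theta)=\nabla_h^{k-1}D(\theta,0,0)\in\T_k .
\]
If $D$ is conservative, $\T_k$ is the space of symmetric $k$-tensors. Otherwise it is the space of $k$-tensors that are symmetric in their last $k-1$ indices. For the softmax network, $T_k(\theta)=\kappa_k(\mu_\theta)$.

Since $h$ has size $\sqrt\beta$, an error in $T_k$ should cost $\beta^{k-1}F_k$, where
\[
F_k(\theta)=\frac{|T_k(\theta)-\kappa_k|^2}{2\,(k-1)!}.
\]
On the time scale where this cost matters, the lower orders act as hard constraints. This suggests the following object, which does not involve $\beta$.

\begin{definition}[Cumulant ladder]
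Let $\cM_0=\Theta$. Let $\cM_k$ be the manifold of parameters at which $T_{\le k}=\kappa_{\le k}$ and the differential $dT_{\le k}$ is onto. \emph{Rung $k$} is the gradient flow $\vartheta_k(s)$ of $F_k$ on $\cM_{k-1}$, with the induced metric, started at $\theta^{(k-1)}$. The rung is \emph{climbed} if this flow exists for all $s\ge0$ and converges to a point $\theta^{(k)}\in\cM_k$.
\end{definition}

\begin{theorem}[SGD follows the ladder]\label{thm:ladder}
Let $D$ satisfy Assumption~\ref{as:smooth}. Fix a law $P$ on $B$, a point $\theta^{(0)}\in\Theta$ and integers $1\le k\le K$, and let $\eta\ll\beta^{3K}$. Suppose that rungs $1,\dots,k-1$ are climbed. The following limits hold in probability as $\beta\to0$.
\begin{enumerate}
\item[(i)] For every $s>0$ at which $\vartheta_k$ is defined, $\theta(s\beta^{1-k})\to\vartheta_k(s)$.
\item[(ii)] If rung $k$ is climbed and $\beta^{1-k}\ll\tau\ll\beta^{-k}$, then $\theta(\tau)\to\theta^{(k)}$.
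\item[(iii)] If moreover $\tau\gg\beta^{1-k}\log(1/\beta)$, then $\beta^{-k}\cE(\theta(\tau))\to F_{k+1}(\theta^{(k)})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ladder}. By construction, $\theta^{(k)}$ is a function of $\theta^{(0)}$ and $\kappa_1,\dots,\kappa_k$ alone. Training on any clone of order $k$ thus gives the same weights until time $\beta^{-k}$. The theorem also determines the outcome of the clone test.

\begin{corollary}[Clone test]\label{cor:clone}
In the setting of (iii), let $P'$ be a clone of order $j$ supported in $B$. Let $\cE'$ be the excess loss of the same network when it is tested on $P'$. Then, in probability,
\[
\cE'=\cE+o(\beta^k)\quad\text{if }j>k,\qquad
\beta^{-j}\cE'\to\frac{|\kappa_{j+1}(P)-\kappa_{j+1}(P')|^2}{2\,j!}\quad\text{if }j<k.
\]
\end{corollary}

The excess loss on each clone follows the excess loss on the data, and then stalls at a level set by the first cumulant that the clone gets wrong. This is the qualitative pattern reported in Figure~1 of \cite{bmg}.

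\subsection{Overparametrisation lets the network climb every rung}\label{sec:wide}

A network with fewer than $\binom{d+k}{k}-1$ parameters cannot climb rung $k$ for generic data, because the cumulants that it can represent form a null set.

In the other direction, suppose that $dT_{\le K}$ is onto at $\theta^{(0)}$. Near this point the constrained gradient of $F_k$ has norm at least $c\sqrt{F_k}$, so each rung has length $O(\sqrt{F_k})$. All $K$ rungs are then climbed whenever $\kappa_{\le K}$ is close to $T_{\le K}(\theta^{(0)})$. The lazy rescaling $D\mapsto A(D-D|_{\theta^{(0)}})$ of \cite{cob}, with $A$ large, extends this to every $P$, at any depth.

The harder case is the one where the neurons move by an amount of order one.

\begin{theorem}[Global convergence of all rungs]\label{thm:wide}
Fix $d$ and $K$. Consider the network \eqref{eq:soft}, or the network \eqref{eq:ae} with any $A\ge A_0(d,K,\sigma)$. There is a Lebesgue-null set $\mathcal S$ of moment vectors such that the following holds for every law $P$ on $B$ with $M_{\le K}(P)\notin\mathcal S$.

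With probability tending to one as $m\to\infty$, rungs $1,\dots,K$ are climbed. Moreover, the measure $\sum_j\pi_j\delta_{\omega_j}$ at $\theta^{(k)}$ converges weakly, in probability, to a deterministic law $Q^{(k)}$ on the sphere. This law depends on $P$ only through $M_{\le k}(P)$, and its density is bounded above and below by positive constants.
\end{theorem}

The proof, in Appendix~\ref{app:wide}, shows what width contributes. As long as a cumulant is wrong, there are directions in which neurons gain weight exponentially fast, and a wide network has neurons there. Each rung distorts the distribution of neurons only by a bounded factor. All directions therefore remain available for the next cumulant.

\subsection{Simplicity bias in the generated samples}\label{sec:samples}

We can now state the main theorem. It allows a noise schedule: each step of \eqref{eq:sgd} uses its own level $\beta r$, where $r$ is drawn from a fixed law $\nu$ on $(0,1]$. A single level corresponds to $\nu=\delta_1$.

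\begin{theorem}[Diffusion models generate clones of increasing order]\label{thm:main}
Fix $d$ and $K$. Let $P$ be the empirical law of
\[
n\ge\binom{d+K-1}{K-1}
\]
independent samples from any distribution with a density on $B$. For almost every training set there are laws $\mu^{(1)},\dots,\mu^{(K)}$ with the following properties.
\begin{enumerate}
\item[(a)] $\mu^{(k)}$ is a clone of order $k$ of $P$. For $k<K$, it is not a clone of order $k+1$.
\item[(b)] $\mu^{(k)}$ depends on the data only through $M_{\le k}(P)$, and has a positive density on $B$.
\item[(c)] Train the softmax network by SGD with any schedule $\nu$ and with $\eta\ll\beta^{3K}$. If $\beta^{1-k}\ll\tau\ll\beta^{-k}$, then for every $\epsilon>0$,
\[
\lim_{m\to\infty}\ \limsup_{\beta\to0}\ \mathbb P\big(W_1(\mu_{\theta(\tau)},\mu^{(k)})>\epsilon\big)=0,
\]
where $W_1$ is the Wasserstein distance.
\end{enumerate}
The same conclusions hold for every law $P$ on $B$ whose first $K$ moments avoid a fixed null set.
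\end{theorem}

The proof is in Appendix~\ref{app:main}. The $k$-th moment of the samples is thus learnt on the time scale $\beta^{1-k}$, and it is retained on every later plateau. By (b), the plateau laws do not memorise: they put no mass on the training points, and see them only through their empirical moments.

\subsection{The case of high dimension and fixed noise}\label{sec:highd}

So far the dimension was fixed and $\beta$ was small. Both restrictions can be lifted if we freeze the directions $w_j$ of the softmax network. We train the gains $a_j=|\theta_j|$, starting from $|a|=1$, by gradient flow on the likelihood-weighted loss $\int_0^\beta\cL_s\,ds$. Let $\mu_\tau$ be the generated law at time $\tau$.

\begin{theorem}[Maximum-entropy plateaus]\label{thm:maxent}
For every $\beta_0>0$ there are constants $c,C>0$, depending on nothing else, with the following property. Take any $\beta\le\beta_0$, any dimension and width, and any law $P$ on $B$. Let
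\[
R\propto\exp\Big(\sum_{i=1}^k\langle\lambda_i,w^{\otimes i}\rangle\Big)\,\mu_0
\]
be a probability measure, with symmetric tensors $\lambda_i$, and set
\[
Z=\sum_{i=1}^k\sqrt{i!}\,(3/\beta)^{i/2}|\lambda_i|,\qquad
\delta^2=\sum_{i\ge1}\frac{(3\beta)^i}{i!}\,|M_i(P)-M_i(R)|^2 .
\]
Then for all $\tau>Z^2$,
\[
\KL(R\,\|\,\mu_\tau)\le C\big(1+\KL(R\,\|\,\mu_0)\big)\,(Z^2/\tau)^c+C\,\tau\delta^2 .
\]
\end{theorem}

If such an $R$ is a clone of order $k$, it has maximum entropy relative to $\mu_0$ among all such clones. The samples follow it for $Z^2\ll\tau\ll\delta^{-2}$. In high dimension, this window opens without sending $\beta$ to zero.

To see this, let $X\in\R^d$ have a fixed sub-Gaussian law $P_0$ on a hidden subspace of fixed dimension $d_0$, and an independent standard Gaussian law on its complement. We train on $n$ samples of $X/(2\sqrt d)$. The directions are $w_j=X_j'/(2\sqrt d)$, with independent $X'_j\sim\gamma$, and the initial weights are equal. We multiply generated samples by $2\sqrt d$.

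\begin{corollary}\label{cor:highd}
Suppose that $R_0=e^{\lambda}\cN(0,I_{d_0})$ is a clone of order $l$ of $P_0$, where $\lambda$ is a polynomial of degree at most $k\le l$. Suppose that its density is at most $Ce^{-c|x|^2}$. Fix $\beta$, and let $m$ and $n$ be sufficiently large fixed powers of $d$. If $d^k\ll\tau\ll d^{l+1}$, then the law of the hidden coordinates of the generated samples converges weakly to $R_0$, in probability, as $d\to\infty$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:maxent}.

Consider the mixed cumulant model of \cite{bmg}, with orthogonal spikes, independent latent variables and $0<\beta_v<1$. Its Gaussian clone gives $(k,l)=(2,3)$. Along the cumulant spike, the data are symmetric with kurtosis $3-2\beta_v^2\in(1,3)$. The densities proportional to $e^{ax^2-x^4}$ realise every kurtosis in $(1,3)$, so rescaling one of them gives a clone with $(k,l)=(4,5)$.

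Measuring the loss in the units of $X$ multiplies it by $4d$, and divides all times by the same factor. The samples are then Gaussian for $d\ll\tau\ll d^3$, and quartic for $d^3\ll\tau\ll d^5$. The exponents $1$ and $3$ of \cite{bmg} reappear here as training times, not as sample complexities.

\section{Concluding perspectives}

At high noise, learning from easy to hard is a property of the denoising objective. It needs no planted direction, it continues through all orders, and it can be read off the generated samples. The architecture decides whether each rung is climbed and which clone is selected.

Our results have limits. Theorems~\ref{thm:ladder} and~\ref{thm:main} take $\beta\to0$ in fixed dimension, and the width required by Theorem~\ref{thm:wide} is not explicit. Theorem~\ref{thm:maxent} is quantitative, but it freezes the features, and in Corollary~\ref{cor:highd} the signal-to-noise ratio per coordinate is of order $1/d$. It remains open to prove the ladder with moving features at polynomial width, and to decide how much of it survives when low noise levels dominate the loss.

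\appendix
\section{Proofs}

\subsection{Notation and Hermite tensors}

Put $\alpha=\sqrt\beta$ and $y=\alpha x_0+z$, so that $h=\alpha y$. The Hermite tensors are defined by $e^{v\cdot y-|v|^2/2}=\sum_j\langle v^{\otimes j},H_j(y)\rangle/j!$. For symmetric tensors $V,V'$,
\[
\int\langle V,H_i\rangle\langle V',H_j\rangle\,d\gamma=\delta_{ij}\,j!\,\langle V,V'\rangle,\qquad
\nabla\langle V,H_j\rangle=j\,V[H_{j-1}],
\]
where square brackets contract all indices but the first. For a measure $\mu$ on $B$, let
\begin{equation}\label{eq:ell}
\ell_\mu(y)=\int e^{\alpha w\cdot y-\beta|w|^2/2}\,d\mu(w)=\sum_{j\ge0}\frac{\alpha^j}{j!}\langle M_j(\mu),H_j(y)\rangle ,
\end{equation}
and write $\ell_w$ when $\mu=\delta_w$. The law of $y$ is $\ell_P\gamma$. The Bayes denoiser of a law $\mu$ is $\alpha^{-1}\nabla_y\log\ell_\mu$. We write $\cR(y)=D(\theta,\alpha y,\beta)-D^*(\alpha y,\beta)$ for the error of the network.

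\subsection{Decomposition of the loss}

The dynamics amplify any error in a low-order term of the loss. We therefore need a decomposition in which these terms are exact squares.

\begin{lemma}\label{lem:graded}
There are smooth maps $e_j^\beta:\Theta\to\T_j$ that converge to $(T_j-\kappa_j)/\sqrt{(j-1)!}$ as $\beta\to0$, in $C^1$ on compact sets, such that for every $J$,
\[
\cE=G_J+\beta^J\rho_J,\qquad G_J=\frac12\sum_{j=1}^J\beta^{j-1}|e_j^\beta|^2 .
\]
Here $\rho_J\ge0$ is bounded in $C^1$ on compact sets, uniformly for small $\beta$.
\end{lemma}

\begin{proof}
Let $\mathcal V_j$ be the space of polynomial vector fields of degree less than $j$. If $D$ is conservative, keep only the gradient fields. Let $\langle\cdot,\cdot\rangle_\beta$ be the inner product of $L^2(\ell_P\gamma;\R^d)$, and let $(V_{j,a})_a$ be an orthonormal basis of $\T_j$.

At $\beta=0$, the fields $V_{j,a}[H_{j-1}]/\sqrt{(j-1)!}$ form an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$. Applying Gram--Schmidt in order of increasing $j$ gives such a basis $(q^\beta_{j,a})_a$ for $\langle\cdot,\cdot\rangle_\beta$. Its coefficients converge to those at $\beta=0$. Define
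\[
e_j^\beta=\alpha^{1-j}\sum_a\langle\cR,q_{j,a}^\beta\rangle_\beta\,V_{j,a}.
\]
Let $E_i^\beta=\nabla_h^{i-1}(D-D^*)|_{h=0}\in\T_i$. It converges to $T_i-\kappa_i$ in $C^1$ on compact sets. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cR(y)=\sum_{i=1}^j\frac{\alpha^{i-1}}{(i-1)!}E_i^\beta[y^{\otimes(i-1)}]+O(\alpha^je^{C|y|}),
\end{equation}
and the $\theta$-gradient of the remainder obeys the same bound. The terms with $i<j$ lie in $\mathcal V_{j-1}$, so they do not contribute to $e_j^\beta$. The term $i=j$ gives the stated limit, and the remainder contributes $O(\alpha)$.

By Pythagoras, $2(\cE-G_J)$ is the squared norm of the component of $\cR$ orthogonal to $\mathcal V_J$. By \eqref{eq:taylor} with $j=J$, this component and its $\theta$-gradient have norm $O(\alpha^J)$.
\end{proof}

\subsection{SGD follows the ladder}\label{app:ladder}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
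We use an energy method in the spirit of \cite{ss}. The estimates below keep the path in an arbitrarily small neighbourhood of the compact part of the ladder under consideration. We may therefore multiply the sample loss by a smooth cutoff equal to one on such a neighbourhood. The mean gradient is then bounded and Lipschitz, and the stochastic gradient has bounded variance, uniformly in $\beta$.

\emph{Step 1: removing the noise.}
Let $N(\tau)$ be $\eta$ times the sum of the centred stochastic gradients used before time $\tau$. By Doob's inequality,
\[
\E\max_{\tau\le2\beta^{-K}}|N(\tau)|^2\le C\eta\beta^{-K}\ll\beta^{2K}.
\]
The increments of $\theta+N$ equal $-\eta$ times the mean gradient at $\theta$. With probability tending to one, the linear interpolation of $\theta+N$ is therefore within $o(\beta^K)$ of $\theta$. Renaming it $\theta$, we obtain a path with
\[
\dot\theta=-\nabla\cE(\theta)+\varepsilon(\tau),\qquad|\varepsilon(\tau)|\le\beta^K,\qquad \tau\le\beta^{-K}.
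\]
It suffices to treat an arbitrary deterministic family of such paths. They satisfy $\dot\cE=(\varepsilon-\dot\theta)\cdot\dot\theta\le\frac12|\varepsilon|^2-\frac12|\dot\theta|^2$. Hence, for $\tau\le\tau'\le\beta^{-K}$,
\begin{equation}\label{eq:energy}
\cE(\theta(\tau'))+\frac12\int_\tau^{\tau'}|\dot\theta|^2\le\cE(\theta(\tau))+\beta^K .
\end{equation}
Lemma~\ref{lem:graded} also gives, for $k\le K$,
\begin{equation}\label{eq:Gflow}
\dot\theta=-\nabla G_k+O(\beta^k).
\end{equation}

We argue by induction on $k$. Put $\tau_0=0$ and $\tau_j=\beta^{1/2-j}$ for $j\ge1$. We may assume that
\[
\theta(\tau_{k-1})\to\theta^{(k-1)},\qquad\cE(\theta(\tau_{k-1}))=O(\beta^{k-1}).
\]
This is trivial for $k=1$. For larger $k$ it follows from (ii) and (iii) at order $k-1$.

\emph{Step 2: tracking the rung.}
Let $\vartheta_k$ be defined on $[0,S]$. Take a compact neighbourhood $\mathcal K$ of $\vartheta_k([0,S])$ on which $dT_{<k}$ is onto. Let $\psi^\beta(s)=\theta(\tau_{k-1}+s\beta^{1-k})$, stopped when it reaches $\partial\mathcal K$. By \eqref{eq:energy} and Lemma~\ref{lem:graded},
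\begin{equation}\label{eq:H1}
\int_0^S|\dot\psi^\beta|^2ds\le C,\qquad|e_j^\beta(\psi^\beta)|^2\le C\beta^{k-j}\quad(j<k).
\end{equation}
Along a subsequence, $\psi^\beta$ converges uniformly and weakly in $H^1$ to a path $\psi$ in $\cM_{k-1}$, and the stopping times converge to some $s_*\le S$.

Let $\Pi^\beta$ be the orthogonal projector onto $\ker de^\beta_{<k}$. It converges uniformly on $\mathcal K$ to the projector $\Pi$ onto $\ker dT_{<k}$. It annihilates the gradients of the first $k-1$ terms of $G_k$. Before the stopping time, \eqref{eq:Gflow} thus yields
\[
\Pi^\beta\dot\psi^\beta=-\Pi^\beta\,\nabla\tfrac12|e_k^\beta|^2+O(\beta).
\]
In the limit, $\Pi\dot\psi=-\Pi\nabla F_k$ on $[0,s_*]$. Since $\psi$ lies in $\cM_{k-1}$, we also have $\Pi\dot\psi=\dot\psi$. By uniqueness, $\psi=\vartheta_k$ on $[0,s_*]$. The point $\vartheta_k(s_*)$ is interior to $\mathcal K$, so the paths do not reach $\partial\mathcal K$ for small $\beta$. Hence $\psi^\beta\to\vartheta_k$ uniformly on $[0,S]$, which proves (i).

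\emph{Step 3: the plateau.}
Suppose that rung $k$ is climbed. Choose a closed ball $U$ around $\theta^{(k)}$ on which $dT_{\le k}$ is onto. On $U$, for small $\beta$,
\begin{equation}\label{eq:PL}
|\nabla G_k|^2\ge c\sum_{j\le k}\beta^{2j-2}|e_j^\beta|^2\ge2c\,\beta^{k-1}G_k .
\end{equation}
Take $S$ so large that
\[
\epsilon_S=\sup_{s\ge S}\Big(|\vartheta_k(s)-\theta^{(k)}|+\sqrt{F_k(\vartheta_k(s))}\Big)
\]
is small compared with the radius of $U$. Apply Step 2 on $[0,S+1]$. By \eqref{eq:H1}, some $s\in[S,S+1]$ has $|\dot\psi^\beta(s)|\le C$. At the corresponding training time $\tau'$, we have $|\nabla G_k|\le C\beta^{k-1}$. Then \eqref{eq:PL} gives $|e_j^\beta|\le C\beta^{k-j}$, so the terms $j<k$ of $G_k$ are $O(\beta^k)$. Consequently
\[
G_k(\theta(\tau'))\le\beta^{k-1}(\epsilon_S^2+o(1)).
\]

While $\theta\in U$ and $G_k\ge\beta^{k+1/2}$, inequality \eqref{eq:PL} shows that $|\nabla G_k|\gg\beta^k$. By \eqref{eq:Gflow}, we then have $\dot G_k\le-\frac12|\nabla G_k|^2$ and $|\dot\theta|\le2|\nabla G_k|$. It follows that
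\[
\dot G_k\le-c\beta^{k-1}G_k,\qquad|\dot\theta|\le-C\beta^{(1-k)/2}\frac d{d\tau}\sqrt{G_k}.
\]
So $G_k\le\beta^{k+1/2}$ at some time $\tau''\le\tau'+C\beta^{1-k}\log(1/\beta)$. The path travels at most $C\epsilon_S+o(1)$ between $\tau'$ and $\tau''$.

At time $\tau''$ we have $\cE\le C\beta^k$. For later times, \eqref{eq:energy} and Cauchy--Schwarz give $|\theta(\tau)-\theta(\tau'')|\le C\sqrt{\tau\beta^k}$. Therefore
\[
|\theta(\tau)-\theta^{(k)}|\le C\epsilon_S+o(1)\qquad\text{for }\tau'\le\tau\ll\beta^{-k},
\]
with $C$ independent of $S$. In particular the path stays in $U$. Letting $S\to\infty$ proves (ii).

After $\tau''$, the function $G_k$ cannot rise above $\beta^{k+1/2}$ while the path is in $U$. Lemma~\ref{lem:graded} with $J=k+1$ now gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clone}]
By \eqref{eq:taylor}, $\cR$ is a polynomial of degree at most $k$ up to an error $O(\alpha^{k+1}e^{C|y|})$. On such polynomials, the norms of $L^2(\ell_P\gamma)$ and $L^2(\ell_{P'}\gamma)$ agree up to a factor $1+o(1)$. The norm of $\cR$ in the second space is therefore $\sqrt{2\cE}+o(\alpha^k)=O(\alpha^k)$.

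Let $V=M_{j+1}(P)-M_{j+1}(P')=\kappa_{j+1}(P)-\kappa_{j+1}(P')$. By \eqref{eq:ell}, the two Bayes denoisers differ by
\[
\alpha^{-1}\nabla\log(\ell_P/\ell_{P'})=\alpha^jV[H_j]/j!+O(\alpha^{j+1}e^{C|y|}).
\]
This field has norm $\alpha^j(|V|/\sqrt{j!}+o(1))$. Both claims follow from the triangle inequality.
\end{proof}

\subsection{Wide networks}\label{app:wide}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $\Omega$ be the sphere of directions. Write $Q_\theta=\sum_j\pi_j\delta_{\omega_j}$, and $Qf=\int f\,dQ$ for a law $Q$ on $\Omega$.

\emph{Step 1: a common form.}
In both cases, the ladder fits $Q_\theta\phi_k$ to a target $t_k$, with analytic features $\phi_k:\Omega\to\T_k$. Moreover, some law $Q^*$ satisfies $Q^*\phi_{\le K}=t_{\le K}$.

For \eqref{eq:soft}, take $\phi_k=w^{\otimes k}$, $t_k=M_k(P)$, and any lift $Q^*$ of $P$ to $\Omega$. Moments and cumulants are related by a triangular diffeomorphism. They thus define the same manifolds $\cM_k$, and $T_k-\kappa_k=Q_\theta\phi_k-t_k$ on $\cM_{k-1}$.

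For \eqref{eq:ae}, take $\phi_k=Ac\,\sigma^{(k-1)}(b)\,w^{\otimes k}$ and $t_k=\kappa_k$. The coordinates of $\phi_{\le K}$ are linearly independent, because different $k$ have different degrees in $w$ and no derivative of $\sigma$ vanishes on an interval. The map $c\mapsto-c$ reverses their sign. So the convex hull of $\phi_{\le K}(\Omega)$ contains a ball around $0$ of radius proportional to $A$. Cumulants of laws on $B$ are bounded, so $Q^*$ exists for $A\ge A_0$.

For $|\theta|=1$ and a smooth function $f$ on $\Omega$,
\[
\nabla_{\theta_j}Q_\theta f=|\theta_j|\big(2(f(\omega_j)-Q_\theta f)\,\omega_j+\nabla f(\omega_j)\big).
\]
These gradients are orthogonal to $\theta$, so the ladder preserves $|\theta|=1$. Their inner products are given by
\[
\Gamma_Q(f,g)=4\,\mathrm{Cov}_Q(f,g)+Q(\nabla f\cdot\nabla g)\qquad\text{at }Q=Q_\theta .
\]
Let $\mathsf G_k(Q)$ be the Gram matrix of the coordinates of $\phi_{\le k}$ under $\Gamma_Q$. The differential $dT_{\le k}$ is onto exactly when $\mathsf G_k(Q_\theta)$ is invertible.

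\emph{Step 2: generic targets are non-degenerate at every width.}
Let $\Phi$ list the coordinates of $\phi_{\le K}$, their pairwise products, and the inner products of their gradients. By Carath\'eodory's theorem there is an integer $L$ such that every law $Q$ has the same vector $Q\Phi$ as some $Q_\theta$ of width $L$. Atoms can be split to make all weights positive.

The vector $Q\Phi$ determines $Q\phi_{\le k}$ and $\mathsf G_k(Q)$. If $\mathsf G_k(Q)$ is singular, then $Q\phi_{\le k}$ is therefore a critical value of the map $\theta\mapsto Q_\theta\phi_{\le k}$ at width $L$. By Sard's theorem these values form a null set. Let $\mathcal S$ be the null set of moment vectors for which some $t_{\le k}$ is such a value. Outside $\mathcal S$, weak compactness gives $c>0$ such that, for all laws $Q$ and all $k\le K$,
\begin{equation}\label{eq:gram}
|Q\phi_{\le k}-t_{\le k}|\le c\quad\Longrightarrow\quad\mathsf G_k(Q)\succeq cI .
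\end{equation}

\emph{Step 3: the rung as a flow of measures.}
Fix $k$, and let $\mathcal Q=\{Q:Q\phi_{<k}=t_{<k}\}$. For $Q\in\mathcal Q$, define
\[
F(Q)=\frac{|Q\phi_k-t_k|^2}{2(k-1)!},\qquad
p_Q=\frac{\langle Q\phi_k-t_k,\phi_k\rangle}{(k-1)!}-\langle\lambda,\phi_{<k}\rangle-\lambda_0 .
\]
The multipliers are determined by $\Gamma_Q(p_Q,\phi_{<k})=0$ and $Qp_Q=0$. By \eqref{eq:gram}, the coefficients of $p_Q$ are bounded Lipschitz functions of $Q\Phi$ on a neighbourhood of $\mathcal Q$, and $\|p_Q\|_{C^2}\le C\sqrt{F(Q)}$. With $p_s=p_{Q_s}$, rung $k$ reads
\begin{equation}\label{eq:mf}
\dot\omega=-\nabla p_s(\omega),\qquad\frac d{ds}\log\pi=-4p_s(\omega).
\end{equation}
These equations transport and reweight any initial law in $\mathcal Q$, and they give
\begin{equation}\label{eq:weak}
\frac d{ds}Q_sf=-\Gamma_{Q_s}(f,p_s),\qquad\frac d{ds}F(Q_s)=-\Gamma_{Q_s}(p_s,p_s).
\end{equation}
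In particular they preserve $\mathcal Q$. Picard iteration and Gr\"onwall's lemma give a unique global solution, which depends continuously on $Q_0$ in the weak topology.

If $Q_0$ has a density, its logarithm changes along characteristics at rate $\Delta p_s-4p_s$. A density bounded above and below thus remains so at finite times.

Suppose that $F(Q_S)$ is below a small constant. Then \eqref{eq:gram} at order $k$ gives $\Gamma_{Q_s}(p_s,p_s)\ge c'F(Q_s)$ for all $s\ge S$. So $F$ decays exponentially, and
\begin{equation}\label{eq:tail}
\int_S^\infty\|p_s\|_{C^2}\,ds\le C\sqrt{F(Q_S)}.
\end{equation}
In this case $Q_s$ converges to a law that matches $t_{\le k}$ and lies within $W_1$-distance $C\sqrt{F(Q_S)}$ of $Q_S$. Every neuron converges with a positive weight. A density bounded above and below stays so in the limit.

\emph{Step 4: if $Q_0$ has full support, then $F(Q_s)\to0$.}
Let $F_\infty=\lim_sF(Q_s)$. We first show that $p_s$ has finite total variation in time.

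Parametrise laws with $L$ atoms by $Q=\sum_ja_j^2\delta_{\omega_j}$, where $(a,\omega)$ lies in the compact analytic manifold $\mathbb S^{L-1}\times\Omega^L$. In the product metric, the squared gradient of $Qf$ is
\[
4\,\mathrm{Var}_Qf+\sum_ja_j^4|\nabla f(\omega_j)|^2 .
\]
This is at most $\Gamma_Q(f,f)$, and it vanishes only when $\Gamma_Q(f,f)$ does. By \eqref{eq:gram}, the constraint $Q\in\mathcal Q$ therefore defines a compact analytic submanifold. On it, the squared gradient of $F$ is at most $\Gamma_Q(p_Q,p_Q)$.

The \L ojasiewicz inequality \cite{loj} states that an analytic function on a compact analytic manifold satisfies $|\nabla F|\ge c|F-F_\infty|^\xi$ wherever $F$ is close to $F_\infty$, for some $c>0$ and $\xi\in(0,1)$. Hence
\[
\Gamma_Q(p_Q,p_Q)^{1/2}\ge c\,|F(Q)-F_\infty|^\xi
\]
near that level. Both sides depend only on $Q\Phi$. By Step 2, the inequality extends from laws with $L$ atoms to all of $\mathcal Q$.

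Differentiating $(F(Q_s)-F_\infty)^{1-\xi}$ now shows that $\int_0^\infty\Gamma_{Q_s}(p_s,p_s)^{1/2}ds<\infty$. By \eqref{eq:weak} and Cauchy--Schwarz, the path $Q_s\Phi$ has finite length. Therefore $\int_0^\infty\|\partial_sp_s\|_\infty\,ds<\infty$.

Suppose that $F_\infty>0$, and choose $S$ with $\int_S^\infty\|\partial_sp_s\|_\infty\,ds\le F_\infty/2$. Both $Q^*$ and $Q_S$ lie in $\mathcal Q$, so the multipliers cancel in
\[
Q^*p_S=(Q^*-Q_S)p_S=-2F(Q_S)\le-2F_\infty .
\]
The open set $\{p_S<-F_\infty\}$ is thus non-empty, and it has positive $Q_S$-mass. Along a characteristic,
\[
\frac d{ds}p_s(\omega_s)=-|\nabla p_s(\omega_s)|^2+\partial_sp_s(\omega_s)\le\|\partial_sp_s\|_\infty .
\]
Characteristics that start in this set therefore keep $p_s(\omega_s)\le-F_\infty/2$ forever. By \eqref{eq:mf}, their mass grows at least like $e^{2F_\infty(s-S)}$. This contradicts $Q_s(\Omega)=1$, so $F_\infty=0$.

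\emph{Step 5: induction and finite width.}
Let $Q^{(0)}$ be the uniform law. By Steps 3 and 4, the flow of order $k$ started at $Q^{(k-1)}$ converges to a law $Q^{(k)}$. This law matches $t_{\le k}$, depends on no other target, and has a density bounded above and below. In particular it has full support, and the induction continues.

By the law of large numbers, $Q_{\theta^{(0)}}\to Q^{(0)}$ in probability. Assume that the first $k-1$ rungs are climbed with probability tending to one, and that $Q_{\theta^{(k-1)}}\to Q^{(k-1)}$. At any fixed time $S$, the finite-width flow then converges to the flow started at $Q^{(k-1)}$. For large $S$, estimate \eqref{eq:tail} applies to both flows. Together with \eqref{eq:gram}, it shows that rung $k$ is climbed with probability tending to one. It also gives $W_1(Q_{\theta^{(k)}},Q^{(k)})\le C\sqrt{F(Q_S)}+o(1)$. Letting $S\to\infty$ completes the proof.
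\end{proof}

\subsection{Generated samples}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Training sets are generic.}
Consider the map from $(x_1,\dots,x_n)$ to the first $K$ empirical moments. If its differential is not onto, some non-constant polynomial of degree at most $K$ has zero gradient at every $x_i$. Then a non-zero polynomial of degree at most $K-1$ vanishes at every $x_i$. Such polynomials form a space of dimension $\binom{d+K-1}{K-1}\le n$, so this event has probability zero. The map is thus a submersion almost everywhere. Hence the empirical moments avoid any given null set almost surely.

\emph{Parts (a) and (b).}
Let $\mu^{(k)}$ be the image of $Q^{(k)}$ under $(c,w)\mapsto w$. By Theorem~\ref{thm:wide}, it is a clone of order $k$ and satisfies (b). The tensor $M_{k+1}(\mu^{(k)})$ is a Borel function of $M_{\le k}(P)$. The graph of this function is a null set, which gives the rest of (a).

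\emph{Part (c).}
For a single noise level, condition on $\theta^{(0)}$ and apply Theorem~\ref{thm:ladder}(ii). Then use dominated convergence and Theorem~\ref{thm:wide}.

For a general schedule, it suffices to prove Lemma~\ref{lem:graded} for the averaged loss. Apart from the regularity bounds of Step 1, which are unchanged, the proof of Theorem~\ref{thm:ladder} uses nothing else about the loss. Define $\ell$ at the level $\beta r$, and write $\mu=\mu_\theta$. By \eqref{eq:ell},
\[
\sqrt{\ell_P}\,\cR=\frac{\ell_P^{3/2}}{\sqrt{\beta r}\,\ell_\mu}\nabla\frac{\ell_\mu-\ell_P}{\ell_P}
=\sum_{j=1}^J\alpha^{j-1}f_j\big(M_j(\mu)-M_j(P)\big)+O(\alpha^Je^{C|y|}),
\]
with the same bound for the $\theta$-gradient of the remainder. Here
\[
f_j(V)=r^{(j-1)/2}\,\frac{\ell_P^{3/2}}{\ell_\mu}\,\nabla\frac{\langle V,H_j\rangle}{j!\,\ell_P}
\ \longrightarrow\ r^{(j-1)/2}\,\frac{V[H_{j-1}]}{(j-1)!}.
\]
The convergence holds in $L^2(\nu\otimes\gamma)$, locally in $C^1$ with respect to $\theta$. The limits for different $j$ are orthogonal.

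Apply Gram--Schmidt to the fields $f_j(V_{j,a})$, and define $e_j^\beta$ from the coefficients of $\sqrt{\ell_P}\,\cR$ as before. The orthonormal fields now depend on $\theta$, but they converge in $C^1$. The proof of the lemma then gives the same decomposition, with
\[
e_j^\beta\to\Big(\frac{\int r^{j-1}d\nu}{(j-1)!}\Big)^{1/2}\big(M_j(\mu_\theta)-M_j(P)\big).
\]
The resulting ladder is the previous one, with rung $j$ run at speed $\int r^{j-1}d\nu$. Its end points are unchanged.
\end{proof}

\subsection{Maximum-entropy plateaus}\label{app:maxent}

\begin{proof}[Proof of Theorem~\ref{thm:maxent}]
The estimate is modelled on source-condition bounds for inverse scale space flows with a quadratic loss \cite{brh}. Integrals without a measure, and all $L^q$ norms, refer to $\gamma$. Constants depend only on $\beta_0$.

The mismatched estimation formula \cite{verdu} states that the excess loss of the Bayes denoiser of $\mu$, integrated over the levels $s\in(0,\beta]$, equals $\int\ell_P\log(\ell_P/\ell_\mu)$. The gradient flow in the gains is therefore
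\begin{equation}\label{eq:FR}
\frac d{d\tau}\log\pi_j=4\int\ell_{w_j}\,g_\tau,\qquad g_\tau=\frac{f}{\ell_{\mu_\tau}},\qquad f=\ell_P-\ell_{\mu_\tau}.
\end{equation}
Write $\mu=\mu_\tau$ and $\chi^2=\int f^2/\ell_\mu$.

\emph{Step 1: comparison of norms.}
For any law $\mu'$ on $B$ and any $q\ge1$ or $q\le0$, Jensen's inequality gives $\int\ell_{\mu'}^q\le e^{q(q-1)\beta/2}$. Gaussian hypercontractivity \cite{nelson} states that $\|\varphi\|_4^2\le\sum_i3^i\|\varphi_i\|_2^2$, where $\varphi_i$ are the Hermite components of $\varphi$.

By \eqref{eq:ell}, it follows that $\|\ell_P-\ell_R\|_4\le\delta$. Hence, with $\bar\delta=C\delta$,
\begin{equation}\label{eq:delta}
\int(\ell_P-\ell_R)^2/\ell_{\mu'}\le\bar\delta^2\qquad\text{for every law $\mu'$ on }B.
\end{equation}
The Hermite components of $f$ satisfy $\|f_i\|_2^2\le4\beta^i/i!$. H\"older's inequality gives
\[
\|f\|_4^2\le\Big(\sum_i\|f_i\|_2^2\Big)^{4/5}\Big(\sum_i3^{5i}\|f_i\|_2^2\Big)^{1/5}\le C\|f\|_2^{8/5}.
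\]
We also have $\|f\|_2^2\le\chi\,\|f\sqrt{\ell_\mu}\|_2\le C\chi\|f\|_4$. Combining the two bounds gives $\|f\|_4^3\le C\chi^2$. Therefore
\begin{equation}\label{eq:equiv}
\int\frac{f^2}{\ell_P}=\chi^2-\int\frac{f^3}{\ell_P\ell_\mu}\le C\chi^2,\qquad
\int g_\tau^2\,\ell_P=\chi^2+\int\frac{f^3}{\ell_\mu^2}\le C\chi^2 .
\end{equation}

\emph{Step 2: two inequalities for the entropy.}
Let $\Psi=\KL(R\|\mu_\tau)$, $e=\chi+\bar\delta$ and $I=Z+\int_0^\tau e$. We have $\int\ell_Pg_\tau=\chi^2$. So \eqref{eq:FR} and \eqref{eq:delta} give
\begin{equation}\label{eq:decay}
\dot\Psi=-4\int\ell_Rg_\tau\le-4\chi^2+4\chi\bar\delta\le-e^2+4\bar\delta^2 .
\end{equation}
Next let $\zeta=\sum_i\beta^{-i/2}\langle\lambda_i,H_i\rangle$. Then $\|\zeta\|_4\le Z$ and $\int\ell_w\zeta=\sum_i\langle\lambda_i,w^{\otimes i}\rangle$. Bounding $\Psi$ by the symmetrised divergence and integrating \eqref{eq:FR}, we get
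\begin{equation}\label{eq:source}
\Psi\le\int\log\frac{dR}{d\mu_\tau}\,d(R-\mu_\tau)=\int(\ell_R-\ell_{\mu_\tau})\Big(\zeta-4\int_0^\tau g_s\,ds\Big)\le C_1\,e\,I,
\end{equation}
with $C_1\ge1$. The last step is Cauchy--Schwarz with weight $\ell_P$, followed by \eqref{eq:delta} and \eqref{eq:equiv}.

\emph{Step 3: integration.}
The function $Y=\Psi-4\bar\delta^2\tau$ is non-increasing. If $Y(\tau)\le0$ we are done, and this covers the case $Z=0$. Otherwise $Y>0$ on $[0,\tau]$. Since $\dot I=e$, inequalities \eqref{eq:decay} and \eqref{eq:source} give both
\[
\dot Y\le-\frac{Y\dot I}{C_1I}\qquad\text{and}\qquad\dot Y\le-\frac{Y^2}{C_1^2I^2}.
\]
As $I$ is non-decreasing, these integrate to
\[
Y(\tau)\le\min\big\{\Psi(0)\,(Z/I)^{1/C_1},\ C_1^2I^2/\tau\big\}.
\]
Use the first bound if $I^2\ge Z\sqrt\tau$, and the second otherwise. In both cases $Y(\tau)\le C(1+\Psi(0))(Z^2/\tau)^{1/(4C_1)}$.
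\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:highd}]
Since $m$ and $n$ are polynomial in $d$, all rescaled training points and directions lie in $B$ with probability tending to one. Apply Theorem~\ref{thm:maxent} to the empirical law $\widehat P$ and to the law $\widehat R$ that weights $X_j'$ in proportion to $e^{\lambda}$, evaluated at its hidden coordinates.

The rescaling multiplies the coefficients of degree $i$ of $\lambda$ by $(2\sqrt d)^i$, so $Z^2=O(d^k)$. By the law of large numbers, $\KL(\widehat R\|\mu_0)$ is bounded in probability, and the hidden marginal of $\widehat R$ converges to $R_0$.

In the units of $X$, the quantity $\delta$ is the distance between $\widehat P$ and $\widehat R$ in the Hilbert space with kernel $\exp(bX\cdot X'/d)$, where $b=3\beta/4$. Let $\bar P$ and $\bar R$ be the products of $P_0$ and $R_0$ with the standard Gaussian on the complement. The kernel factorises, which gives
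\[
\|\bar P-\bar R\|^2=\Big(1-\frac{b^2}{d^2}\Big)^{-(d-d_0)/2}\sum_{i>l}\frac{(b/d)^i}{i!}|M_i(P_0)-M_i(R_0)|^2=O(d^{-l-1}).
\]
Here we used that sub-Gaussian moments satisfy $|M_i|^2\le C^ii!$.

A point $X$ has norm $e^{b|X|^2/(2d)}$ in this space. Its second moment under $\bar P$ is bounded, so $\|\widehat P-\bar P\|=O_{\mathbb P}(n^{-1/2})$. By the bound on the density of $R_0$, the variable $e^{\lambda}e^{b|X|^2/(2d)}$ has a bounded moment of some order $1+\epsilon\in(1,2]$ under $\gamma$. An average of $m$ independent copies of a Hilbert-valued variable with such a moment has error $O_{\mathbb P}(m^{-\epsilon/(1+\epsilon)})$. Applying this to the weighted sum and to its normalisation gives the same bound for $\|\widehat R-\bar R\|$.

For large enough powers $m$ and $n$, we conclude that $\delta^2=O_{\mathbb P}(d^{-l-1})$. Hence $\KL(\widehat R\|\mu_\tau)\to0$ in probability for $d^k\ll\tau\ll d^{l+1}$. Pinsker's inequality completes the proof.
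\end{proof}

\end{document}
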